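# Optimal Error Exponents for Distributed Detection under Secrecy Constraints with Short Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a parallel network of $N$ sensors, each sending one symbol to a fusion center (FC) while an eavesdropper (Eve) taps every link. The sensors and the FC share a secret key, and Eve's total Kullback–Leibler (KL) divergence may not exceed a constant $\alpha$. We assume conditionally i.i.d. observations with finite KL divergences. Eve's channel matrix is assumed to have linearly independent rows, so her links may be noiseless.

We determine the optimal Neyman–Pearson miss exponent for every fixed key size and for the class of all keys of entropy $o(N)$. It does not depend on $\alpha$. It equals the largest mean divergence of a closed walk in the sensor's ROC region whose length is limited by the key size. For one-bit sensors with binary symmetric channels to the FC and symmetric observation models, including a known signal in Gaussian noise, one key bit is as good as $o(N)$ key bits. The optimum is then half the largest J-divergence of a likelihood ratio test. We extend these results to finitely many sensor types. For finitely many hypotheses, perfect secrecy with exponentially small error needs only $O(\log N)$ key bits if some bounded statistic has distinct means on a common sphere. Otherwise it needs order $N$ bits.

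**Index Terms:** Distributed detection, eavesdroppers, secret keys, error exponents, J-divergence, perfect secrecy.

## I. Introduction

In a large parallel detection network, the miss probability at the FC decays exponentially in the number of sensors. Without secrecy requirements, the best exponent is the largest KL divergence that one sensor can deliver, and likelihood ratio tests (LRTs) attain it [1], [2]. The same transmissions also inform anyone who overhears them. In this paper, we determine how much of the exponent survives when they must be protected with a short key.

One line of work relies on quantizer design and on Eve's inferior access to the links [3]–[6]. Nadendla and Varshney [5] maximized the FC's divergence under a bound on Eve's divergence. They showed that an LRT is the best common quantizer for identical sensors with binary symmetric channels (BSCs) and a noisier Eve. They also observed that perfect secrecy leaves their network blind, and proposed mitigation schemes as future work. Guo *et al.* [7] showed that, with noiseless FC links and unbounded likelihood ratios, the FC's divergence can be large while Eve's is small. This does not give a positive exponent.

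A second line of work adds a cipher. Stochastic ciphers [8]–[11] randomly alter the quantizer outputs using parameters withheld from Eve. Jeon *et al.* [12] draw secrecy from the channel gains of the individual sensors. These papers analyze particular schemes and give no converse over all key-dependent quantizers. Closest in spirit to our construction is the work of Kurri *et al.* [13], who use one key bit after reducing certain testing problems to a symmetric instance. Their key is hidden from the server, which must learn the class of the distribution and nothing more. Here the FC holds the key, and the hypothesis itself is the secret.

A one-time pad gives secrecy at no cost in performance, but it uses order $N$ key bits for one decision. We optimize the quantizers and the cipher jointly for all keys of sublinear length. Under the assumptions of Section II, with Eve's total divergence bounded by a constant, our results are as follows.

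1. The optimal exponent is a maximum cycle mean over the region of receiver operating characteristics (ROC). It is zero without a key and positive with one key bit. It is unchanged if perfect secrecy is demanded (Theorem 1).
2. For one-bit sensors, BSCs to the FC and symmetric observation models, one key bit and two LRTs are optimal among all sublinear keys (Theorem 2). The J-divergence, long used as a surrogate design criterion [14], becomes the exact criterion.
3. For finitely many sensor types and sublinear keys, the optimal exponents add, and no leakage budget has to be divided (Theorem 3).
4. For finitely many hypotheses under perfect secrecy, a geometric condition decides whether a logarithmic key suffices or a linear key is necessary (Theorem 4).

Section II states the problem. Sections III and IV solve it for identical and non-identical sensors. Section V treats multiple hypotheses, and Section VI concludes. Two technical lemmas and the inequality behind Theorem 2 are proved in the appendices.

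## II. System Model and Problem Formulation

Under hypothesis $H_\theta$, $\theta\in\{0,1\}$, the observations $r_1,\dots,r_N$ are i.i.d. with law $P_\theta$. We assume that $P_0\ne P_1$ and that $D(P_0\|P_1)$ and $D(P_1\|P_0)$ are finite. Logarithms are natural.

A finite-valued key $K$, independent of the hypothesis and the observations, is known to the sensors and the FC. It is used for one decision. Sensor $i$ sends $u_i=\gamma_{i,K}(r_i)$ from a fixed finite alphabet $\mathcal U$. The quantizers may use independent private randomness. The sensors do not communicate, and they share no randomness other than $K$.

The FC receives $v_i$ through a discrete memoryless channel $W$, and Eve receives $w_i$ through a discrete memoryless channel $V$. We assume that the rows of $W$ are not all equal and that the rows of $V$ are linearly independent. BSCs with crossover probabilities $\rho_{fc},\rho_e\in[0,\frac12)$ qualify, whichever is noisier. Eve knows the design but not $K$. We write $Q_\theta$ for the law of $w^N$ under $H_\theta$.

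Let $\mathcal S$ be the simplex of laws on $\mathcal U$, with the $\ell_1$ norm $|\cdot|$. The *operating point* of a quantizer is the pair $(x,y)\in\mathcal S^2$ of its output laws under $H_0$ and $H_1$. The set $\Gamma$ of all operating points is the *ROC region*. For $\mathcal U=\{0,1\}$ we identify a law with its mass at 1, so $x$ and $y$ are the local false-alarm and detection probabilities. Put
$$D_{FC}(x,y)=D(xW\|yW),\qquad D^*=\max_\Gamma D_{FC}.$$

A sequence of designs *achieves* the exponent $E$ if the FC has tests, based on $(v^N,K)$, whose false-alarm and miss probabilities satisfy
$$p_N\to0,\qquad \liminf_{N\to\infty}-\tfrac1N\log q_N\ge E .$$
We use the direct part of Stein's lemma in the following form.

**Lemma 1** (Stein's lemma [15]). *Let the key alphabet be fixed. Suppose that, given each key value, $1/N$ times the FC's log-likelihood ratio of $H_0$ to $H_1$ converges to $E$ in probability under $H_0$. Then $E$ is achieved.*

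**Problem 1.** Fix $0\le\alpha<\infty$. Find the supremum of the exponents achieved subject to
$$D(Q_0\|Q_1)\le\alpha\quad\text{for all }N. \tag{1}$$
We denote it by $E_L(\alpha)$ when the key takes at most $L$ values. We denote it by $E_\infty(\alpha)$ when the key is only required to satisfy $H(K)=o(N)$.

As in Problem 1 of [5], $\alpha$ bounds the leakage of the whole network. The case $\alpha=0$ is perfect secrecy. Without (1), the optimum is $D^*$.

## III. Optimal Design for Identical Sensors and Channels

We first record two properties of the ROC region.

**Lemma 2.** *(a) $\Gamma$ is compact and convex, and $D_{FC}$ is continuous on it. (b) There is $\kappa>0$, depending only on $P_0$ and $P_1$, such that $(x,y)\in\Gamma$ whenever $|y(u)-x(u)|\le\kappa x(u)$ for all $u$.*

*Proof.* See Appendix A. ∎

We regard $\Gamma$ as the edge set of a directed graph on $\mathcal S$. A *closed walk* of length $\ell$ is a sequence $(x_k)_{k\in\mathbb Z_\ell}$ with $(x_k,x_{k+1})\in\Gamma$ for every $k$. Define
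$$C_\ell=\max_{\text{closed walks}}\ \frac1\ell\sum_{k\in\mathbb Z_\ell}D_{FC}(x_k,x_{k+1}),\qquad C=\sup_\ell C_\ell .$$
Clearly $C_1=0$. Applying Lemma 2(b) to two nearly uniform laws with $xW\ne yW$ gives $C_2>0$.

A closed walk turns the hypothesis into a cyclic shift, which a small modular pad [16] can hide.

**Proposition 1.** *A uniform key on $\mathbb Z_\ell$ achieves $C_\ell$, with the law of the transmitted word $u^N$ identical under both hypotheses.*

*Proof.* Take an optimal walk, and let sensor $i$ use the operating point $(x_{i+K},x_{i+K+1})$. Given $K$, the word $u^N$ has law $\bigotimes_i x_{i+K+\theta}$ under $H_\theta$. Since $K+\theta$ is uniform, the unconditional law does not depend on $\theta$.

Given any key value, the FC's blocks of $\ell$ consecutive symbols are i.i.d. with divergence $\ell C_\ell$. The law of large numbers and Lemma 1 finish the proof. ∎

For the converse, consider an arbitrary design. Let $(x_{i,k},y_{i,k})$ be the operating point of sensor $i$ under key value $k$, and put
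$$m_k=\frac1N\sum_{i=1}^N\delta_{(x_{i,k},y_{i,k})},\qquad R_k=\int D_{FC}\,dm_k .$$
For a law $\nu$ on $\Gamma$, let $\nu^0$ and $\nu^1$ be its $x$- and $y$-marginals. Spaces of laws carry the weak topology, and all those used below are compact. The next lemma shows that almost every key value must be useful to the FC.

**Lemma 3.** *If $E$ is achieved, then $\Pr(R_K<E-\epsilon)\to0$ for every $\epsilon>0$.*

*Proof.* Let $p(k)$ and $q(k)$ be the error probabilities given $K=k$. By data processing,
$$NR_k\ge(1-p(k))\log\frac1{q(k)}-\log2 .$$
For any $\delta>0$, Markov's inequality gives $p(K)\le\delta$ and $q(K)\le Nq_N$ with probability tending to one. On this event, $R_K\ge(1-\delta)E-o(1)$. ∎

A short key cannot, however, hide the output laws that the sensors are using.

**Lemma 4.** *If $H(K)=o(N)$, Eve can compute from $w^N$ a law $\hat m$ on $\mathcal S$ such that, under each $H_\theta$, the expected Wasserstein-1 distance between $\hat m$ and $m_K^\theta$ tends to zero.*

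*Proof.* We use the standard redundancy bound of universal prediction [17]. Give $\theta$ the uniform prior. Let $s_i=x_{i,K}$ if $\theta=0$ and $s_i=y_{i,K}$ if $\theta=1$, and put $\hat s_i=\mathbb E[s_i\mid w^{i-1}]$.

Given $(\theta,K,w^{i-1})$, the symbol $w_i$ has law $s_iV$. Given $w^{i-1}$ alone, it has law $\hat s_iV$. By the chain rule,
$$\sum_{i=1}^N\mathbb E\,D(s_iV\|\hat s_iV)=I(\theta,K;w^N)\le H(K)+\log2=o(N).$$
Pinsker's inequality and the linear independence of the rows of $V$ give $\frac1N\sum_i\mathbb E|s_i-\hat s_i|\to0$. The same then holds given each $\theta$. Take $\hat m=\frac1N\sum_i\delta_{\hat s_i}$. ∎

Call a law $\nu$ on $\Gamma$ *balanced* if $\nu^0=\nu^1$.

**Lemma 5.** *Every balanced law satisfies $\int D_{FC}\,d\nu\le C$.*

*Proof.* See Appendix A. ∎

We can now solve Problem 1.

**Theorem 1.** *Under the assumptions of Section II, for every $0\le\alpha<\infty$ and $L\ge1$,*
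$$E_L(\alpha)=\max_{1\le\ell\le L}C_\ell,\qquad E_\infty(\alpha)=C .$$
*Any sequence of designs that satisfies (1) and achieves an exponent above $C$ has $\liminf H(K)/N>0$.*

*Proof.* Proposition 1 gives both lower bounds. For the upper bounds, suppose that $E$ is achieved subject to (1).

**Case 1: $H(K)=o(N)$ along a subsequence.** Pass to a further subsequence on which the law of the random measure $m_K$ converges to some $\Lambda$. Let $F$ be the support of $\Lambda$, a compact set of laws on $\Gamma$. By Lemma 3 and the continuity of $D_{FC}$,
$$\int D_{FC}\,d\nu\ge E\quad\text{for all }\nu\in F. \tag{2}$$

Let $\Lambda^\theta$ be the image of $\Lambda$ under the continuous map $\nu\mapsto\nu^\theta$. Its support is $\{\nu^\theta:\nu\in F\}$. By Lemma 4, the law of $\hat m$ under $H_\theta$ converges to $\Lambda^\theta$. Data processing and lower semicontinuity of the divergence give
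$$D(\Lambda^0\|\Lambda^1)\le\alpha<\infty .$$
Hence the support of $\Lambda^0$ lies in that of $\Lambda^1$. Starting from any $\nu_1\in F$, we can therefore choose $\nu_2,\nu_3,\ldots\in F$ with $\nu_{k+1}^1=\nu_k^0$.

We now average, as in the Krylov–Bogolyubov argument. The two marginals of $\frac1n\sum_{k\le n}\nu_k$ differ by $(\nu_n^0-\nu_1^1)/n$. Any limit point of these averages is thus balanced, and it satisfies the inequality in (2). Lemma 5 gives $E\le C$. This also proves the last assertion of the theorem.

**Case 2: $K\in\{1,\dots,L\}$.** Pass to a subsequence on which all the limits
$$\pi_k=\lim\Pr(K=k),\qquad \delta(k,k')=\lim\frac1N\sum_i|x_{i,k}-y_{i,k'}|$$
exist. Let $G=\{k:\pi_k>0\}$. We claim that each $k\in G$ has a *predecessor*, meaning some $k'\in G$ with $\delta(k,k')=0$.

Suppose that $k$ has none. For $k'\in G$, let Eve count the indices $i$ with $(x_{i,k}V)(w_i)>(y_{i,k'}V)(w_i)$. The means of this count under $(H_0,K=k)$ and $(H_1,K=k')$ differ by
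$$\tfrac12\sum_i|x_{i,k}V-y_{i,k'}V|,$$
which is of order $N$. Its variances are at most $N$. By Chebyshev's inequality, some event $B_{k'}$ has probability tending to one in the first case and to zero in the second.

The event $B=\bigcap_{k'\in G}B_{k'}$ then satisfies $\liminf Q_0(B)\ge\pi_k$ and $Q_1(B)\to0$. Therefore
$$D(Q_0\|Q_1)\ge Q_0(B)\log\frac1{Q_1(B)}-\log2\to\infty,$$
which contradicts (1) and proves the claim.

Following predecessors in the finite set $G$, we find keys $(k_j)_{j\in\mathbb Z_\ell}$ with $\ell\le L$ and $\delta(k_{j+1},k_j)=0$. Consider the empirical law, over $i$, of the tuple $(x_{i,k_j},y_{i,k_j})_{j}\in\Gamma^\ell$. Each of its limit points is concentrated on closed walks. Hence $\limsup\frac1\ell\sum_jR_{k_j}\le C_\ell$. Lemma 3 gives $\liminf R_k\ge E$ for every $k\in G$, so $E\le C_\ell$. ∎

Thus neither a bounded amount of leakage nor the noise in Eve's channel improves the exponent.

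### A. Binary Quantizers: One Key Bit Is Optimal for Symmetric Models

We now take the model of [5], with $\mathcal U=\{0,1\}$ and $W$ a BSC with $\rho_{fc}<\frac12$. Write $x_{fc}=\rho_{fc}+(1-2\rho_{fc})x$, and likewise $y_{fc}$. The J-divergence at the FC is
$$J(x,y)=D_{FC}(x,y)+D_{FC}(y,x)=(y_{fc}-x_{fc})\log\frac{y_{fc}(1-x_{fc})}{x_{fc}(1-y_{fc})}.$$
It is continuous on $\Gamma$, by Lemma 2(a) applied to both orders of the hypotheses. Let $J^*=\max_\Gamma J$.

Since the KL divergence is asymmetric, a long walk might gain by using different edges in the two directions. The following inequality limits that gain.

**Proposition 2.** *Let $(B_k)_{k\in\mathbb Z_\ell}$ be Bernoulli laws with parameters in $(0,1)$. Then*
$$\frac1\ell\sum_kD(B_k\|B_{k+1})\le\frac12\max_k\big[D(B_k\|B_{k+1})+D(B_{k+1}\|B_k)\big].$$

*Proof.* See Appendix B. ∎

Call the observation model *symmetric* if some measurable map $T$ of the observation space carries $P_0$ to $P_1$ and $P_1$ to $P_0$. A known signal $\mu$ in additive noise with an even density is symmetric, with $T(r)=\mu-r$.

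**Theorem 2.** *In the model of Section II with one-bit sensors and a BSC to the FC, $E_\infty(\alpha)\le J^*/2$. If the observation model is symmetric, then*
$$E_L(\alpha)=E_\infty(\alpha)=\frac{J^*}2\ \ge\ \frac{D^*}2\qquad\text{for all }L\ge2,\ 0\le\alpha<\infty .$$
*In that case the following design is optimal and perfectly secret. Let $\gamma$ be an LRT that maximizes $J$, possibly randomized at its threshold, and let $K$ be a fair bit. Sensor $i$ sends $\gamma(r_i)$ if $i+K$ is even, and $\gamma(T(r_i))$ otherwise.*

*Proof.* Consider the FC's laws along a closed walk. If one of them is degenerate, the walk is constant, because $J$ is finite on $\Gamma$. Otherwise Proposition 2 applies. Hence $C\le J^*/2$, and Theorem 1 gives the upper bound.

Complementing the output leaves $J$ unchanged, so some maximizer $(x,y)$ has $y\ge x$. In this range $J$ increases with $y$. By the Neyman–Pearson lemma, an LRT $\gamma$ realizes this maximizer. In a symmetric model, $\gamma\circ T$ has operating point $(y,x)$. The two points form a closed walk with mean $J^*/2$, and the stated design is that of Proposition 1. Finally, $J\ge D_{FC}$ gives $J^*\ge D^*$. ∎

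### B. Algorithm for the Optimal Design

In the symmetric case of Theorem 2, the design reduces to maximizing $J$ along the ROC curve, which is a one-dimensional search.

In general, we place a finite grid on $\mathcal S$ and join $x$ to $y$ with weight $D_{FC}(x,y)$ whenever $(x,y)\in\Gamma$. Karp's algorithm [18] finds a cycle of maximum mean weight, and Proposition 1 turns it into a perfectly secret design. The rounding argument in the proof of Lemma 5 shows that its exponent tends to $C$ as the mesh tends to zero.

### C. Illustrative Example

Let $P_0=\mathcal N(0,1)$ and $P_1=\mathcal N(\mu,1)$ with $\mu>0$, and let $\rho_{fc}=0$. The threshold $\lambda$ gives $x=\Phi(-\lambda)$ and $y=\Phi(\mu-\lambda)$, where $\Phi$ is the standard normal distribution function. In the optimal design, half of the sensors send $\mathbf 1\{r_i\ge\lambda\}$ and the others send $\mathbf 1\{r_i\le\mu-\lambda\}$. The key bit selects which half uses which rule.

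For $\mu=1$, the choice $\lambda=\frac12$ gives $J/2\approx0.309$, while numerically $D^*\approx0.319$. Perfect secrecy against a noiseless Eve therefore costs one key bit and at most about 3% of the exponent.

As $\mu\to\infty$, the factor $\frac12$ in Theorem 2 becomes sharp:

- For $0\le\lambda\le\mu$, we have $J\le-\log x-\log(1-y)\le\mu^2/2+O(\log\mu)$.
- For $\lambda<0$, we have $J\le D(P_0\|P_1)-\log x\le\mu^2/2+\log2$. The case $\lambda>\mu$ is symmetric.
- The choice $\lambda=\sqrt\mu$ gives $D_{FC}\sim\mu^2/2$.

Hence $D^*\sim\mu^2/2$ and $E_\infty(\alpha)\sim\mu^2/4$. Keeping the midpoint threshold and using the key only to flip the outputs gives about $\mu^2/8$. Letting the key move the threshold thus doubles the exponent at high signal-to-noise ratio.

### D. Discussion

*Asymmetric models can benefit from longer keys.* Let $P_0=(\frac12,\frac12)$ and $P_1=(2^{-n},1-2^{-n})$, with one-bit sensors and $\rho_{fc}=0$. Every operating point satisfies $y\le2x$ and $1-y\le2(1-x)$. On a walk of length two, these inequalities also hold with $x$ and $y$ exchanged. This forces $|y-x|\le\frac13$ and $C_2\le\frac13\log2$.

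On the other hand, $\Gamma$ contains $(\frac12,2^{-n})$. It also contains $(x,cx)$ for $x\le\frac12$ and $1\le c\le2(1-2^{-n})$. For large $n$, a walk can therefore jump from $\frac12$ to $2^{-n}$ and return in $n$ steps of ratio $2^{1-1/n}$. Its mean is at least $\frac12\log2-o(1)$.

*The tolerance must stay bounded to be meaningful.* Suppose that $\alpha=\alpha_N\to\infty$, and let all sensors use a maximizer $(x,y)$ of $D_{FC}$. With probability $e^{-\alpha_N}$, let the key instead tell them to send dummy symbols with law $x$, in which case the FC declares $H_1$. Then $Q_1\ge e^{-\alpha_N}Q_0$, so (1) holds, and the exponent is $D^*$. Yet both of Eve's error probabilities tend to zero.

*Longer messages remove the loss.* The next result uses the hybrid construction familiar from cryptography [19].

**Proposition 3.** *If the links to the FC are noiseless, then $C\to D(P_0\|P_1)$ as $|\mathcal U|\to\infty$. Every exponent below the centralized one is thus achieved with perfect secrecy, using key and message sizes that do not grow with $N$.*

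*Proof.* The quantity $C$ is nondecreasing in $|\mathcal U|$ and at most $D(P_0\|P_1)$. Given $0<E<D(P_0\|P_1)$, choose a finite quantization with output laws $a_0,a_1$ and $D(a_0\|a_1)>E$. For $0\le j\le n$, put $x_j=a_1^{\otimes j}\otimes a_0^{\otimes(n-j)}$. A sensor realizes $(x_j,x_{j+1})$ by placing its quantized observation in slot $j+1$ and simulating the other slots.

Let $\tilde x_j=(1-\delta)x_j+\delta(x_0+x_n)/2$. By convexity, $(\tilde x_j,\tilde x_{j+1})\in\Gamma$. The marginals in slot $j+1$ show that the divergence of this pair exceeds $E$ for some $\delta>0$ that does not depend on $n$ or $j$.

Return from $\tilde x_n$ to $\tilde x_0$ along the straight segment in $n'=\lceil2/(\kappa\delta)\rceil$ equal steps. Every point of the segment dominates $\delta(x_0+x_n)/2$, so Lemma 2(b) permits each step. The resulting closed walk has mean at least $nE/(n+n')$. Let $n\to\infty$. ∎

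## IV. Optimal Design for Non-Identical Sensors and Channels

For non-identical sensors, [5] divides $\alpha$ among the sensors by a greedy rule. With a short key, no such division is needed.

Suppose that the observations are conditionally independent and that there are finitely many sensor types. Type $t$ makes up a limiting fraction $\omega_t>0$ of the network. It has its own observation laws and channels, which satisfy the assumptions of Section II. Let $C_{\ell,t}$, $C_t$ and $J_t^*$ be the corresponding quantities.

**Theorem 3.** *For every $0\le\alpha<\infty$,*
$$E_L(\alpha)=\max_{\ell\le L}\sum_t\omega_tC_{\ell,t},\qquad E_\infty(\alpha)=\sum_t\omega_tC_t .$$
*If every type has one-bit messages, a BSC to the FC and a symmetric model, then a single key bit for the whole network attains $E_\infty(\alpha)=\frac12\sum_t\omega_tJ_t^*$.*

*Proof.* Number the sensors within each type, and apply Proposition 1 to all types with the same key on $\mathbb Z_\ell$. The conditional law of the transmitted word depends only on $K+\theta$, so secrecy is perfect. Lemma 1 gives the exponent $\sum_t\omega_tC_{\ell,t}$. Walks of different lengths can be repeated up to a common multiple, which gives the lower bound on $E_\infty$.

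For Case 1 of the converse, replace $m_K$ by the tuple of empirical laws of the types. Lemma 4 applies within each type, so Eve estimates the tuple of $\theta$-marginals. By Lemma 3, every tuple $(\nu_t)$ in the limiting support satisfies $\sum_t\omega_t\int D_{FC,t}\,d\nu_t\ge E$. The support inclusion and the averaging step then give a tuple of balanced laws with the same property. Apply Lemma 5 to each component.

In Case 2, Eve's test and the cycle of keys are obtained exactly as before. This cycle has a single length $\ell\le L$. Taking limits of the empirical laws within each type gives $E\le\sum_t\omega_tC_{\ell,t}$.

For the last assertion, Theorem 2 gives $C_t=C_{2,t}=J_t^*/2$. ∎

## V. Multiple Hypotheses

We return to identical sensors and let $\theta$ range over a finite set $\Theta$. The laws $P_\theta$ are distinct, with finite pairwise divergences. An operating point is now a tuple $(x^\theta)_{\theta\in\Theta}$. Lemmas 2(a) and 4 hold with the same proofs, with $\log|\Theta|$ in place of $\log 2$.

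Call a sequence of designs *exponentially reliable* if, for some $c>0$ and all large $N$, the FC errs with probability at most $e^{-cN}$ under every hypothesis. Call the model *spherical* if there is a bounded statistic $f$, with values in some $\mathbb R^d$, whose means $\mathbb E_\theta f$ are distinct points on a common sphere.

**Theorem 4.** *Let the channels satisfy the assumptions of Section II.*

*(a) If the model is spherical, there are exponentially reliable designs with all $Q_\theta$ equal and a key, not necessarily uniform, that takes $N^{O(1)}$ values.*

*(b) Otherwise, every exponentially reliable sequence with $\max_{\theta,\theta'}\|Q_\theta-Q_{\theta'}\|_{TV}\to0$ has $\liminf H(K)/N>0$. A key of $N$ bits always suffices for exponential reliability with perfect secrecy.*

*Proof.* Choose two input symbols with different rows in $W$, and call them 0 and 1.

(a) Shift and scale $f$ so that the sphere is centered at the origin and $\|f\|_2\le\frac12$. Let the key initially be a Haar-distributed orthogonal matrix $O$ with columns $o_1,\dots,o_d$. A sensor with $i\equiv j\pmod d$ sends 1 with probability $\frac12+\langle o_j,f(r_i)\rangle$, and sends 0 otherwise.

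Given $O$, the bits are independent, and the biases of the $d$ groups form the vector $O^{\mathsf T}\mathbb E_\theta f$. The law of this vector does not depend on $\theta$, so secrecy is perfect.

The conditional probability of a word depends on the word only through the number of ones in each group. All the word laws are therefore determined by the expectations of at most $|\Theta|(N+1)^d$ continuous functions of $O$. By Carathéodory's theorem, some law with at most $|\Theta|(N+1)^d+1$ atoms gives the same expectations. We use this law for the key.

The distances between the vectors $O^{\mathsf T}\mathbb E_\theta f$ are positive and do not depend on $O$. The FC estimates the $d$ biases from empirical frequencies and selects the nearest vector. Hoeffding's inequality gives exponential reliability.

(b) Suppose that $H(K)=o(N)$ along a subsequence. Let $\nu$ be a limit point of the averaged laws $\mathbb E\,m_K$ along it. By Lemma 4 and the total variation condition, all the marginals of $\nu$ coincide. Lemma 3, applied to each pair $\theta\neq\theta'$, gives $\int D(x^\theta W\|x^{\theta'}W)\,d\nu\ge c$.

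The positive semidefinite form
$$\xi\longmapsto\int\Big\|\sum_\theta\xi_\theta x^\theta\Big\|_2^2\,d\nu$$
vanishes whenever $\sum_\theta\xi_\theta P_\theta=0$. It therefore equals $\|A\sum_\theta\xi_\theta P_\theta\|_2^2$ for some linear map $A$ from the span of the $P_\theta$ to a Euclidean space. Integrals of bounded functions separate the points of this finite-dimensional span, so they exhaust its dual. Hence $AP_\theta=\mathbb E_\theta f$ for some bounded $f$.

Equality of the marginals makes $\|\mathbb E_\theta f\|_2$ independent of $\theta$. Moreover,
$$\|\mathbb E_\theta f-\mathbb E_{\theta'}f\|_2^2=\int\|x^\theta-x^{\theta'}\|_2^2\,d\nu>0 .$$
The model is thus spherical, a contradiction.

Finally, a generic linear functional on the span separates the $P_\theta$. After shifting and scaling, it gives a one-bit quantizer with distinct output laws. A one-time pad on its outputs uses $N$ key bits. ∎

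For example, let each sensor observe two tosses of a coin whose bias $p$ lies in a finite subset of $(0,1)$. The means of real statistics are exactly the polynomials in $p$ of degree at most two.

With four candidate biases, matching coefficients gives
$$\prod_{j=1}^4(p-p_j)=(p^2+ap+b)^2+(p+c)^2-R$$
for suitable $a,b,c,R$. The model is spherical, and $O(\log N)$ key bits suffice.

With five candidates, the squared distance from $\mathbb E_pf$ to the center of the sphere would be a polynomial of degree at most four that takes one value five times. It would be constant, which forces $\mathbb E_pf$ to be constant. The key must therefore grow linearly in $N$.

## VI. Conclusion

We determined the optimal miss exponent of a parallel detection network with bounded leakage and a key of fixed or sublinear length. It is a maximum cycle mean over the ROC region. For one-bit sensors with BSCs and symmetric observations, it equals half the largest J-divergence, and one key bit attains it with perfect secrecy. For several hypotheses, sphericity decides whether a sublinear key can give perfect secrecy with exponential reliability. We have not determined the optimal exponent for keys of positive rate, which remains open.

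## Appendix A: Properties of the ROC Region

*Proof of Lemma 2.* (a) Compactness and convexity are classical [2]. The randomized quantizers form a convex, weak-* compact subset of $L^\infty(P_0+P_1)^{\mathcal U}$, and the operating point is a weak-* continuous linear function of the quantizer.

Each term of $D_{FC}$ has the form $a\log(a/b)$, where $a=\int\phi\,dP_0$, $b=\int\phi\,dP_1$ and $0\le\phi\le1$. The term is continuous where $b>0$. If $b\to0$, then $a\to0$ by absolute continuity. The log-sum inequality gives
$$a-b\le a\log\frac ab\le\int\phi\,\log^+\frac{dP_0}{dP_1}\,dP_0 .$$
Both bounds tend to zero, since $\log^+(dP_0/dP_1)$ is $P_0$-integrable.

(b) Choose a bounded $f$ with $\mathbb E_0f=0$ and $\mathbb E_1f=1$, and let $\kappa=1/\sup|f|$. The quantizer that outputs $u$ with probability $x(u)+(y(u)-x(u))f(r)$ has operating point $(x,y)$. ∎

*Proof of Lemma 5.* Let $o$ be the uniform law on $\mathcal U$. By Lemma 2(b), $\Gamma$ contains a neighborhood of $(o,o)$ in $\mathcal S^2$. Fix $\epsilon\in(0,1)$. By convexity, there is $\delta\in(0,\epsilon)$ such that $\Gamma$ contains every pair in $\mathcal S^2$ whose components are within $\delta$ of those of a point of $(1-\epsilon)\Gamma+\epsilon(o,o)$.

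Let $\phi(x)$ be the point of a finite $\delta$-net of $\mathcal S$ nearest to $(1-\epsilon)x+\epsilon o$, with ties broken in a fixed order. The image $\nu_\epsilon$ of $\nu$ under $(x,y)\mapsto(\phi(x),\phi(y))$ is balanced and has finite support in $\Gamma$.

Thus $\nu_\epsilon$ is a circulation on a finite directed graph, and hence a mixture of uniform laws on directed cycles. It follows that $\int D_{FC}\,d\nu_\epsilon\le C$. Let $\epsilon\to0$ and use the uniform continuity of $D_{FC}$. ∎

## Appendix B: Proof of Proposition 2

We bound the cycle mean by constructing a potential function, as is customary in ergodic optimization [20].

Write Bernoulli parameters as $\sigma(s)=1/(1+e^{-s})$. The divergence from $\sigma(s)$ to $\sigma(t)$ and its symmetrization are
$$d(s,t)=\log\frac{1+e^t}{1+e^s}-\sigma(s)(t-s),$$
$$\mathcal J(s,t)=d(s,t)+d(t,s)=(\sigma(t)-\sigma(s))(t-s).$$
Note that $d(-s,-t)=d(s,t)$.

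Let $j$ be the maximum in the proposition. The case $j=0$ is trivial, so assume $j>0$. It suffices to find a function $\psi$ such that
$$F(s,t):=d(s,t)+\psi(s)-\psi(t)\le\frac j2\quad\text{whenever }\mathcal J(s,t)\le j, \tag{3}$$
because the $\psi$ terms cancel around a cycle.

**Step 1: Construction of the potential.** For each $s$, let $g(s)>s$ be the unique solution of $\mathcal J(s,g(s))=j$. The map $g$ is smooth and increasing. Since $g(-g(s))=-s$, it is a bijection of $\mathbb R$. It has no fixed point, so its iterates tend to $+\infty$.

Let $s_0>0$ satisfy $g(-s_0)=s_0$. Set $\psi=0$ on $[-s_0,s_0]$, and extend $\psi$ to the right by
$$\psi(g(s))=\psi(s)+d(s,g(s))-\frac j2,\qquad s\ge-s_0. \tag{4}$$
This is consistent at $s=-s_0$, because $d(-s_0,s_0)=j/2$. Extend $\psi$ to an even function. It is continuous and piecewise smooth, with finitely many break points in each bounded interval.

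Equation (4) also holds for $s<-s_0$. Indeed, applying it at $-g(s)>-s_0$ gives $\psi(s)=\psi(g(s))+d(g(s),s)-j/2$, and $d(g(s),s)=j-d(s,g(s))$. Hence
$$F(s,g(s))=\frac j2\quad\text{for all }s. \tag{5}$$

**Step 2: A derivative bound.** We claim that, away from break points,
$$0\le\psi'(s)\le\tfrac12\sigma'(s)\,(g(s)-s)\quad\text{for }s>-s_0. \tag{6}$$
This is clear on $(-s_0,s_0)$. By induction over the images of this interval under $g$, it suffices to pass from $s$ to $t=g(s)$. Put
$$\delta=t-s,\quad \Delta=\sigma(t)-\sigma(s),\quad a=\sigma'(s),\quad b=\sigma'(t),\quad S=2\sinh\frac\delta2,\quad q=\frac\Delta b .$$
From $\sigma(s)=\frac12(1+\tanh\frac s2)$ we obtain $\Delta=S\sqrt{ab}$. Since $t>|s|$, we have $a\ge b$. Therefore
$$\frac ab=\frac{q^2}{S^2},\qquad q\ge S\ge\delta .$$

Differentiating $\mathcal J(s,g(s))=j$ gives $g'(s)=(\Delta+a\delta)/(\Delta+b\delta)$. By the induction hypothesis, $\psi'(s)=ca\delta$ with $0\le c\le\frac12$. Since $\partial_sd=-a\delta$ and $\partial_td=\Delta$, differentiating (4) gives
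$$\psi'(t)=\Delta-(1-c)\,a\delta\,\frac{\Delta+b\delta}{\Delta+a\delta}=\Delta\,[\,c+(1-c)\beta\,],$$
where
$$\beta=\frac{S^2-\delta^2}{S^2+q\delta},\qquad 0\le\beta\le1-\frac\delta S .$$
Thus $0\le\psi'(t)\le bh/2$, where $h=q(1+\beta)\ge\delta$.

It remains to show that $h\le g(t)-t$, which is equivalent to $\mathcal J(t,t+h)\le j=bq\delta$. Let $\tau=\tanh(t/2)$. The addition formula for $\tanh$ gives
$$\sigma(t+h)-\sigma(t)=\frac{2b}{\coth(h/2)+\tau},\qquad \Delta=\frac{2b}{\coth(\delta/2)-\tau}.$$
The second identity says that $\tau=\coth(\delta/2)-2/q$. By the first, the required inequality is
$$2(1+\beta)\le\delta\Big[\coth\frac h2+\coth\frac\delta2-\frac2q\Big]. \tag{7}$$

The function $\mathcal L(z)=\coth z-1/z$ is increasing on $(0,\infty)$, since $\sinh z>z$. Put $z=\delta/2$. As $h\ge\delta$, the right side of (7) equals
$$2+\delta\mathcal L(\delta/2)+\delta\mathcal L(h/2)-\frac{2\delta\beta}{h}\ \ge\ 2+4(z\coth z-1)-2\beta .$$
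Hence (7) holds if $z\coth z-1\ge\beta$. This follows from $\beta\le1-z/\sinh z$ and
$$z\coth z+\frac z{\sinh z}=z\coth\frac z2\ge2 .$$
This proves (6).

**Step 3: Proof of (3).** Since $F(-s,-t)=F(s,t)$, we may assume $s\le t$. Fix $t$. The condition $\mathcal J(s,t)\le j$ then means $g^{-1}(t)\le s\le t$. Away from break points,
$$\partial_sF=\psi'(s)-\sigma'(s)(t-s).$$
We show that $\partial_sF\le0$ wherever $F>j/2$.

If $s<-s_0$, then $\psi'(s)\le0$ by (6) and evenness, so $\partial_sF\le0$.

If $s>-s_0$, then $\psi(s)\le\psi(t)$ by (6). Since $t\le g(s)$, the inequality $F>j/2$ implies
$$\frac j2<d(s,t)\le\mathcal J(s,t)\le j\,\frac{t-s}{g(s)-s}.$$
Thus $t-s>\frac12(g(s)-s)$, and (6) again gives $\partial_sF\le0$.

By (5), the continuous function $F(\cdot,t)$ equals $j/2$ at the left endpoint $g^{-1}(t)$. It is nonincreasing on any interval where it exceeds $j/2$, so it never exceeds $j/2$. This proves (3) and the proposition. ∎
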